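\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dTV}{d_{\textup{TV}}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}

\title{\Large\bf Bootstrapping Max Statistics in Total Variation\\ under Marginal Density Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap approximations for high-dimensional max statistics are usually assessed in the Kolmogorov metric. We ask whether they also hold in total variation when the data satisfy $L^4$-$L^2$ moment equivalence and have bounded \emph{marginal} densities, so that their joint law may be singular. Under these two conditions, the Gaussian multiplier bootstrap for the ordinary max statistic of $n$ observations in $\R^p$ has expected error $\mathcal{O}(p\log^2(n)/\sqrt n)$. Conversely, for $p\geq 6$, every estimator of the law of this statistic has worst-case error at least of order $1\wedge (p/\sqrt n)$, even if the data are sub-Gaussian and any number of extra observations is supplied. For the robust max statistic of Liu and Lopes, we show that their full set of assumptions, which adds $4+\delta$ moments, variance decay, and a correlation condition, gives the rate $n^{-1/2+\epsilon}$ in total variation in any dimension. Without the correlation condition, the two-sided statistic has the dimension-free rate $n^{-\gamma/(2+2\gamma)+\epsilon}$, where $\gamma$ is the decay exponent after partial standardization. When no standardization is used, this exponent is optimal, and the one-sided bootstrap can be inconsistent if either variance decay or the correlation condition is removed.
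\end{abstract}

\section{Introduction}\label{sec:intro}

Many procedures in high-dimensional inference rely on approximating the distribution of the max statistic $M_n=\max_{1\leq j\leq p}\sqrt n(\bar X_j-\mu_j)$, where $\bar X$ is the average of $n$ i.i.d.~vectors in $\R^p$ with mean $\mu$. Beginning with~\cite{CCK13}, the accuracy of Gaussian and bootstrap approximations for $M_n$ has been studied intensively in the Kolmogorov metric, and for light-tailed data the picture is now nearly complete. The recent papers~\cite{CCKK26,LM26} establish the rate $n^{-1/2}$, up to powers of $\log(pn)$, for arbitrary covariance matrices. For heavy-tailed data, Liu and Lopes~\cite{LL24} introduced a truncated and partially standardized version of $M_n$. Building on~\cite{LLM20}, they proved that it can be bootstrapped at the rate $n^{-1/2+\epsilon}$ for any $p$ when the coordinate-wise variances decay.

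One assumption in~\cite{LL24} stands out in this literature: each standardized coordinate must have a bounded density. Its only role there is to keep certain variance estimates from being too small. Yet in one dimension, the same assumption strengthens the Berry-Esseen theorem from intervals to all Borel sets~\cite{BCG14}. Since a maximum always coincides with one of the coordinates, it is natural to ask: \emph{do bounded marginal densities make the bootstrap for a max statistic accurate in total variation?} A positive answer means that the bootstrap estimates the density of the statistic in $L^1$, and that the two laws can be coupled to agree exactly with high probability.

The standard route to such a result is to prove a central limit theorem in total variation for the whole vector, as in~\cite{BC16}. This requires the joint law of the sum to have an absolutely continuous component, and marginal densities do not provide one. For instance, if $X_1=(Z,Z+\zeta)$ for a standard Gaussian $Z$ and an independent random sign $\zeta$, then the sum is singular with respect to its Gaussian counterpart for every $n$. There are also total variation limit theorems for particular functionals, such as suprema of random walks~\cite{DLS98} and multilinear polynomials~\cite{NP15}, but these draw their smoothness from independent scalar inputs. We do not know of previous results that address the question when the coordinates have arbitrary dependence.

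In the current paper, we answer the question under $L^4$-$L^2$ moment equivalence. For the ordinary max statistic, the minimax error in total variation is of order
\[
1\wedge \frac{p}{\sqrt n}
\]
for $p\geq 6$, up to a factor of $\log^2(n)$, and the Gaussian multiplier bootstrap attains it (Theorems~\ref{thm:upper} and~\ref{thm:lower}). So marginal densities do suffice, but only until the dimension reaches about $\sqrt n$. The lower bound uses sub-Gaussian data whose covariance matrix has rank two. When $p=n$, the statistic for these data is within $n^{-1/2}$ of a Gaussian maximum in the Kolmogorov metric, up to logarithms, by~\cite[Theorem 2.1]{LM26}. Nevertheless, its law is nearly concentrated on a fine lattice, and no estimator can learn this lattice uniformly over the class.

We then show that the structural assumptions of~\cite{LL24} remove this barrier. Under exactly those assumptions, the main theorem of that paper remains true in total variation, with the same rate and the same exceptional probability (Theorem~\ref{thm:robust}(a)). If its correlation condition is dropped, then the two-sided statistic still has the dimension-free rate $n^{-\gamma/(2+2\gamma)+\epsilon}$, where the partially standardized coordinates have standard deviations of order $j^{-\gamma}$ (Theorem~\ref{thm:robust}(b)). For the unstandardized statistic, we prove that this exponent is optimal, and that neither variance decay nor the correlation condition can be omitted in the one-sided case (Theorem~\ref{thm:robustlower}).

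Two ideas underlie these results. The upper bounds come from a Lindeberg replacement that uses only the coordinates competing for the maximum at each scale, and that carries along a one-dimensional correction for the current leader. The lower bounds come from a Riesz-type product that places $p$ lattice structures in the plane, each tilted slightly away from one coordinate. The tilt hides the lattice from that coordinate's marginal law, but has almost no effect when that coordinate is the largest.\\

\noindent\textbf{Notation.} The law of $U$ is $\L(U)$, and $\L(U|X)$ is its conditional law given all the observations. We put $\dTV(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$, where $B$ ranges over Borel sets, and abbreviate $\dTV(\L(U),\L(V))$ as $\dTV(U,V)$. For $x\in\R^p$, let $\iota(x)$ be the smallest index that maximizes $x_j$, and let $\Psi(x)=(\iota(x),x_{\iota(x)})$. The Euclidean, Frobenius, and operator norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_{\textup{op}}$. The standard Gaussian density on $\R^d$ is $\phi_d$, with $\phi=\phi_1$. The relation $a_n\lesssim a_n'$ means that $a_n\leq c\,a_n'$ for all large $n$, with $c$ not depending on $n$ or $p$, and $a_n\asymp a_n'$ means that this holds in both directions.

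\section{Setting}\label{sec:setting}

Let $X_1,X_2,\ldots\in\R^p$ be i.i.d.~with mean $\mu$, covariance matrix $\Sigma$, and coordinate-wise variances $\sigma_j^2>0$. Let $\xi_1,\dots,\xi_n$ be i.i.d.~$N(0,1)$ multipliers that are independent of the data, and define
\[
S_n=\frac1{\sqrt n}\sum_{i=1}^n(X_i-\mu),\qquad S_n^*=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(X_i-\bar X),\qquad G\sim N(0,\Sigma).
\]
Thus $\Psi(S_n)$ consists of $M_n$ and the index at which it is attained.

Next, we recall the robust statistic of~\cite{LL24}. A hold-out set $X'$ of $m_n\asymp n$ further observations is split into $b_n\asymp\log(n)$ blocks of even length $\ell_n$. In each block, $\mu_j$ is estimated by the sample mean, and $\sigma_j^2$ is estimated by the average of $\frac12(X_{ij}-X_{i'j})^2$ over $\ell_n/2$ disjoint pairs $(i,i')$. The medians of these estimates across blocks are denoted by $\tilde X_j$ and $\hat\sigma_j^2$. Let $\varphi_j(x)=\textup{sgn}(x)(|x|\wedge\sqrt n\hat\sigma_j)$, and let $\bar\varphi_j=\frac1n\sum_{i=1}^n\varphi_j(X_{ij}-\tilde X_j)$. For a fixed partial standardization parameter $\tau\in[0,1)$, the statistic and its bootstrap version are
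\[
\M_n=\max_{1\leq j\leq p}\sum_{i=1}^n\frac{\varphi_j(X_{ij}-\mu_j)}{\hat\sigma_j^\tau\sqrt n},\qquad
\M_n^*=\max_{1\leq j\leq p}\sum_{i=1}^n\frac{\xi_i(\varphi_j(X_{ij}-\tilde X_j)-\bar\varphi_j)}{\hat\sigma_j^\tau\sqrt n}.
\]
Taking the absolute value of each sum before maximizing gives the two-sided statistics $\overline\M_n$ and $\overline\M_n^*$.

Lastly, to state lower bounds, let $U$ be one of $M_n$, $\M_n$, or $\overline\M_n$, and let $\mathcal P$ be a class of laws for $X_1$. Define
\[
\risk(U,\mathcal P)=\inf_{N\geq 1}\ \inf_{\hat\nu}\ \sup_{P\in\mathcal P}\ \E_P\,\dTV\big(\hat\nu(X_1,\dots,X_N),\L_P(U)\big),
\]
where $\hat\nu$ ranges over all Markov kernels from $(\R^p)^N$ to $\R$. Every bootstrap method is an estimator of this kind. Note that the number $N$ of observations given to the estimator is unrelated to the sample size $n$ that defines $U$.

\section{Theory}\label{sec:theory}

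The dimension and the law of $X_1$ may vary with $n$. Let $\sigma_{(1)}^2\geq\cdots\geq\sigma_{(p)}^2$ be the sorted variances, and let $R(l)$ be the correlation matrix of $l$ coordinates with the largest variances. The conditions below are those of~\cite[Assumption 1]{LL24}, except that $\delta=0$ is permitted. Each theorem specifies which of them it uses.

\begin{assume}\label{A}
The constants $K\geq 3$, $\beta>0$, $\delta\geq0$, and $\epsilon\in(0,1/2)$ are fixed.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $v\in\R^p$, we have $\|\langle v,X_1-\mu\rangle\|_{L^{4+\delta}}\leq K\|\langle v,X_1-\mu\rangle\|_{L^2}$.
\item Each variable $X_{1j}/\sigma_j$ has a Lebesgue density that is bounded by $K$.
\item For every $j\leq p$, we have $K^{-1}j^{-2\beta}\leq\sigma_{(j)}^2/\sigma_{(1)}^2\leq Kj^{-2\beta}$.
\item The integer $l_n=\lceil n^{\epsilon/(24(\beta\vee1))}\rceil\wedge p$ satisfies $\|R(l_n)\|_F^2\leq Kl_n^{2-1/K}$.
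\end{enumerate}
\end{assume}

We write $\mathcal P_p(\textup{i,ii})$ for the class of laws on $\R^p$ that satisfy (i) and (ii), and similarly for other lists of conditions. The first two theorems concern the ordinary max statistic.

\begin{theorem}\label{thm:upper}
Suppose that \textup{(i)} and \textup{(ii)} hold with $\delta=0$. Then there is a constant $c>0$ depending only on $K$ such that for all $n\geq2$ and $p\geq1$,
\[
\dTV\big(\Psi(S_n),\Psi(G)\big)\ +\ \E\,\dTV\big(\L(\Psi(S_n)),\L(\Psi(S_n^*)|X)\big)\ \leq\ \frac{c\,p\log^2(n)}{\sqrt n}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\delta=0$. For all $n\geq1$ and $p\geq6$,
\[
\risk\big(M_n,\mathcal P_p(\textup{i,ii})\big)\ \geq\ \frac1{25}\Big(1\wedge\frac p{\sqrt n}\Big),
\]
and the left side tends to $1$ if $p/\sqrt n\to\infty$. Both statements remain true if the class is restricted to linear images of symmetric random vectors $Y\in\R^2$ that have real-analytic densities and satisfy $\E e^{\langle v,Y\rangle}\leq e^{\|v\|_2^2/2}$ for all $v$, as well as $\|\textup{cov}(Y)-I_2\|_{\textup{op}}\leq1/2$.
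\end{theorem}

\noindent\textbf{Remarks.} Theorem~\ref{thm:upper} places no restriction on the correlations or on the relative sizes of the variances. It cannot be extended to the joint law of the two largest coordinates, because their difference is lattice-valued in the example $(Z,Z+\zeta)$ from Section~\ref{sec:intro}. The proof of Theorem~\ref{thm:lower} shows that its bounds also apply to the worst-case value of $\dTV(M_n,\max_jG_j)$. These lower bounds concern the fine structure of the law, and they do not call into question the coverage of bootstrap confidence intervals.\\

The next two theorems describe what can be achieved without any restriction on $p$.

\begin{theorem}\label{thm:robust}
Fix $\tau\in[0,1)$, and put $\gamma=\beta(1-\tau)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If \textup{(i)}--\textup{(iv)} hold with $\delta>0$, then there is a constant $c>0$ not depending on $n$ or $p$ such that
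\[
\dTV\big(\L(\M_n),\L(\M_n^*|X)\big)\ \leq\ c\,n^{-\frac12+\epsilon}
\]
with probability at least $1-cn^{-\delta/4}$. The same is true for $\overline\M_n$ and $\overline\M_n^*$.
\item If \textup{(i)}--\textup{(iii)} hold with $\delta=0$, then
\[
\E\,\dTV\big(\L(\overline\M_n),\L(\overline\M_n^*|X)\big)\ \lesssim\ n^{-\frac{\gamma}{2+2\gamma}+\epsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:robustlower}
Let $\tau=0$, and suppose that $K$ is sufficiently large in terms of $\beta$ and $\delta$. Then the following statements hold as $n\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $p=2\lceil(32n)^{1/(2+2\beta)}\rceil$, then $\risk(\overline\M_n,\mathcal P_p(\textup{i,ii,iii}))\gtrsim n^{-\beta/(2+2\beta)}$.
\item If $p=2n$, then $\liminf\risk(\M_n,\mathcal P_p(\textup{i,ii,iii}))\geq1/2$.
\item If $p=n^3$, then $\risk(\M_n,\mathcal P_p(\textup{i,ii,iv}))\to1$.
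\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} In Theorem~\ref{thm:robust}(a), an arbitrarily small decay exponent gives a near-parametric rate. Theorem~\ref{thm:robustlower}(a) shows that this feature depends on the correlation condition: without it, the best dimension-free exponent at $\tau=0$ is $\beta/(2+2\beta)$. All of the laws used in Theorem~\ref{thm:robustlower} are sub-Gaussian and have polynomial dimension, so by~\cite[Theorem 2.1]{LM26}, none of these effects is visible to Gaussian approximation in the Kolmogorov metric.

We do not claim lower bounds for $\tau>0$, where the random factors $\hat\sigma_j^{-\tau}$ may provide additional smoothing. We also do not know whether a logarithmic factor is needed in Theorem~\ref{thm:upper}.

Several ingredients of the proofs are borrowed. The use of already-replaced Gaussian summands for smoothing is the implicit smoothing of~\cite{Lopes22}. The anti-concentration bound in Lemma~\ref{lem:anti} adapts Kane's argument for intersections of halfspaces~\cite{Kane14}, which was turned into a Littlewood-Offord inequality for polytopes in~\cite{OST22}. The reduction to the leading coordinates in Theorem~\ref{thm:robust}, and the comparison of Gaussian laws after whitening, follow the strategy of~\cite{LLM20,LL24}. Riesz products are a classical way to construct measures with prescribed Fourier coefficients~\cite{Zygmund}.

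\newpage
\appendix

\section*{\centering Supplementary Material}

Appendix~\ref{app:prelim} sets out conventions. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, with Gaussian comparison results given in Appendix~\ref{app:comp}. Theorem~\ref{thm:robust} is proved in Appendix~\ref{app:robust}, with the median-of-means estimators handled in Appendix~\ref{app:mom}. Appendix~\ref{app:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:robustlower}, and Appendix~\ref{app:background} states the background results.

\section{Preliminaries for supplementary material}\label{app:prelim}

\noindent\textbf{Conventions.} By shift invariance, we take $\mu=0$. The letter $c$ denotes a positive constant that may change at each appearance. It depends only on $K$ in Appendix~\ref{app:upper}, and it never depends on $n$ or $p$. A sequence is called \emph{negligible} if it is $\mathcal O(n^{-a})$ for every fixed $a>0$. For integers $m,g\geq0$, the vector $T_m$ is a sum of $m$ independent copies of $X_1$, and $\Gamma_g\sim N(0,g\Sigma)$. Their $j$th coordinates are $T_{m,j}$ and $\Gamma_{g,j}$. Whenever such vectors are added, they are independent.\\

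\noindent\textbf{Whitening.} Given any $k$ coordinates, let $r\leq k$ be the rank of their covariance matrix. The corresponding subvector of $X_i$ is almost surely a fixed linear image of a vector $Y_i\in\R^r$ that has identity covariance and is itself linear in $X_i$. Under (i), we have $\|\langle v,Y_1\rangle\|_{L^{4+\delta}}\leq K\|v\|_2$, and hence
\begin{equation}\label{eq:fourth}
\E\|Y_1\|_2^4\leq K^4r^2.
\end{equation}

\noindent\textbf{Frequently-used inequalities.} If $\sup f-\inf f\leq1$, then $|\int f\,d\nu-\int f\,d\nu'|\leq\dTV(\nu,\nu')$. Also, every positive semidefinite matrix $W$ satisfies
\begin{equation}\label{eq:frob}
\dTV\big(N(0,W),N(0,I)\big)\leq2\|W-I\|_F.
\end{equation}
This is trivial if $\|W-I\|_F>1/2$. Otherwise, it follows from Pinsker's inequality, since $x-1-\log x\leq(x-1)^2$ for $x\geq1/2$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:cov} and the triangle inequality, it is enough to bound $\dTV(\Psi(T_n),\Psi(\Gamma_n))$. We may assume that $p\leq\sqrt n$. If two coordinates of $X_1$ agree almost surely, then the later one is never selected by $\iota$ and can be deleted. So we may also assume that $s_{jk}=\|X_{1j}-X_{1k}\|_{L^2}$ is positive for $j\neq k$. The case $p=1$ is Lemma~\ref{lem:BCG}, so let $p\geq2$.

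Fix a Borel set $B\subset\{1,\dots,p\}\times\R$, and put $f_j(u)=1\{(j,u)\in B\}$ and $h(x)=f_{\iota(x)}(x_{\iota(x)})$. Define the one-dimensional errors
\[
\psi_{g,j}(u)=\E f_j(u+T_{g,j})-\E f_j(u+\Gamma_{g,j}).
\]
We have $\psi_{0,j}=0$, and Lemma~\ref{lem:BCG} gives
\begin{equation}\label{eq:psi}
\sup_{j,u}|\psi_{g,j}(u)|\leq c(g+1)^{-1/2}.
\end{equation}
This is the only place in the proof where (ii) is used. The comparison will run along the functions
\[
F_g(x)=\E h(x+\Gamma_g)+\chi_g(x),\qquad\text{where}\qquad\chi_g(x)=\psi_{g,\iota(x)}(x_{\iota(x)}),
\]
starting from $F_0=h$. To count the coordinates that compete with the leader at a scale $\rho>0$, let
\[
D_j(x)=\max_{k\neq j}\frac{x_k-x_j}{s_{jk}}\qquad\text{and}\qquad N_\rho(x)=\sum_{j\neq\iota(x)}\Big(1\wedge\frac{\rho^2}{D_j(x)^2}\Big).
\]
Note that $D_j(x)\geq0$ for $j\neq\iota(x)$. A term with $D_j(x)=0$ is understood to equal 1.

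Let $m\geq1$, $g=m-1$, and $\rho_m=c_0\sqrt{m\log(2m)}$. Proposition~\ref{prop:step} below shows that for a suitable constant $c_0\geq2$,
\begin{equation}\label{eq:step}
\big|\E F_g(x+T_m)-F_{g+m}(x)\big|\ \leq\ c\,m^{-1/2}N_{\rho_m}(x)\qquad\text{for all }x\in\R^p.
\end{equation}
Next, $D_j(T_{n'})$ is a maximum of $p-1$ sums, whose summands have mean 0, variance 1, and fourth moment at most $K^4$. So for $n'\geq n/2$ and $\rho\geq1$, Lemma~\ref{lem:anti} gives
\begin{equation}\label{eq:EN}
\E N_\rho(T_{n'})\leq\sum_{j=1}^p\sum_{l=0}^\infty(1\vee l)^{-2}\,\P\big(l\rho\leq D_j(T_{n'})\leq(l+1)\rho\big)\leq c\,p\rho\sqrt{\frac{\log(2p)}n}.
\end{equation}

Put $g_l=2^l-1$, and let $L\geq1$ be the largest integer with $g_L\leq n/2$. Since $3g_L\geq g_{L+1}$, we have $g_L>n/6$. For each $l=0,\dots,L-1$, apply~\eqref{eq:step} with $m=2^l$, and integrate $x$ against $\L(T_{n-g_{l+1}})$. Summing over $l$ and using~\eqref{eq:EN}, we obtain
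\[
\big|\E h(T_n)-\E F_{g_L}(T_{n-g_L})\big|\ \leq\ c\,p\sum_{l=0}^{L-1}\sqrt{\frac{(l+1)\log(2p)}{n}}\ \leq\ \frac{c\,p\log^2(n)}{\sqrt n}.
\]
By~\eqref{eq:psi}, the quantity $\E F_{g_L}(T_{n-g_L})$ is within $c/\sqrt n$ of $\E h(T_{n-g_L}+\Gamma_{g_L})$. By Lemma~\ref{lem:smooth}, the latter is within $cp/\sqrt n$ of $\E h(\Gamma_n)$. Taking the supremum over $B$ completes the proof.\qed

\begin{proposition}\label{prop:step}
Under the conditions of Theorem~\ref{thm:upper}, the bound~\eqref{eq:step} holds if $c_0$ is sufficiently large in terms of $K$.
\end{proposition}

\begin{proof}
Fix $x$, and write $j_0=\iota(x)$, $\rho=\rho_m$, and $h_0(y)=f_{j_0}(y_{j_0})$. The definition of $\psi_{g,j}$ gives
\[
\psi_{g+m,j_0}(x_{j_0})=\E\psi_{g,j_0}(x_{j_0}+T_{m,j_0})+\E h_0(x+T_m+\Gamma_g)-\E h_0(x+\Gamma_{m+g}).
\]
Therefore $\E F_g(x+T_m)-F_{g+m}(x)=\mathrm I+\mathrm{II}$, where
\begin{align*}
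\mathrm I&=\E(h-h_0)(x+T_m+\Gamma_g)-\E(h-h_0)(x+\Gamma_{m+g}),\\
\mathrm{II}&=\E\big(\chi_g(x+T_m)-\psi_{g,j_0}(x_{j_0}+T_{m,j_0})\big).
\end{align*}
In each of these expectations, the integrand vanishes unless the leader changes.

Let $V$ be any of the vectors $T_m$, $T_m+\Gamma_g$, or $\Gamma_{m+g}$. Consider $j\neq j_0$, and let $k$ attain the maximum that defines $D_j(x)$. The event $\iota(x+V)=j$ implies $(V_j-V_k)/s_{jk}\geq D_j(x)$. The left side is a sum of at most $2m$ independent centered variables with unit variance and fourth moment at most $K^4$. Hence, if $D=D_j(x)>\rho$, then Lemma~\ref{lem:FN} gives
\begin{equation}\label{eq:escape}
\P\big(\iota(x+V)=j\big)\ \leq\ \frac{cm}{D^4}+2e^{-D^2/(cm)}\ \leq\ \frac{c}{\sqrt m}\,\frac{\rho^2}{D^2}.
\end{equation}
For the polynomial term, the last step uses $D^2\geq\rho^2\geq m$. For the exponential term, we split it into two equal factors. One is at most $m^{-1/2}$ when $c_0$ is large, and the other is at most $cm/D^2$.

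Bounding the probability by 1 when $D_j(x)\leq\rho$, we get $\P(\iota(x+T_m)\neq j_0)\leq cN_\rho(x)$. Together with~\eqref{eq:psi}, this shows that $|\mathrm{II}|\leq cm^{-1/2}N_\rho(x)$.

To handle $\mathrm I$, let $J=\{j_0\}\cup\{j\neq j_0:D_j(x)\leq\rho\}$. Define $h_J$ in the same way as $h$, but with the maximization restricted to $J$. Since $h(y)=h_J(y)$ whenever $\iota(y)\in J$, the bound~\eqref{eq:escape} shows that replacing $h$ with $h_J$ changes $\mathrm I$ by at most $cm^{-1/2}N_\rho(x)$. If $|J|=1$, then $h_J=h_0$ and nothing remains. Otherwise, $h_J-h_0$ is bounded by 1 in absolute value and depends on only $|J|\leq2(|J|-1)\leq2N_\rho(x)$ coordinates. The remaining term is then at most $c|J|/\sqrt m$. This follows from Lemma~\ref{lem:smooth} applied to those coordinates if $m\geq2$, and it is trivial if $m=1$.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $X_1\in\R^k$ satisfies \textup{(i)} and $1\leq m\leq5g$, then
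\[
\dTV(T_m+\Gamma_g,\Gamma_{m+g})\leq ck/\sqrt m.
\]
\end{lemma}

\begin{proof}
After whitening, we may replace $X_1$ with $Y_1\in\R^r$. Let $Z\sim N(0,I_r)$. For a measurable function $f:\R^r\to[0,1]$, put $H(x)=\E f(x+\sqrt gZ)$. Then $\nabla^lH(x)=g^{-l/2}\E(f(x+\sqrt gZ)\mathrm{He}_l(Z))$, where $\mathrm{He}_l$ is the Hermite tensor of order $l$. Since $\E\langle A,\mathrm{He}_l(Z)\rangle^2=l!\,\|A\|_F^2$ for symmetric tensors $A$, we have $\|\nabla^lH(x)\|_F\leq\sqrt{l!}\,g^{-l/2}$. Also, by conditioning on $Y_2$ and using~\eqref{eq:fourth},
\[
\|\E Y_1^{\otimes3}\|_F^2=\E\langle Y_1,Y_2\rangle^3\leq K^3\,\E\|Y_2\|_2^3\leq K^6r^{3/2}.
\]
A Taylor expansion with fourth-order remainder now gives
\[
\sup_x|\E H(x+Y_1)-\E H(x+Z)|\leq c\big(k^{3/4}g^{-3/2}+k^2g^{-2}\big).
\]
Replacing the $m$ summands one at a time bounds the distance by $c(k/\sqrt m+k^2/m)$. The result follows because the distance is also at most 1.
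\end{proof}

\begin{lemma}\label{lem:anti}
Let $V_1,\dots,V_N\in\R^d$ be i.i.d., with coordinates that have mean $0$, variance $1$, and fourth moment at most $K^4$. Let $D=\max_{k\leq d}\sum_{i=1}^NV_{ik}$. Then, for all $t\in\R$ and $\rho\geq1$,
\[
\P(t\leq D\leq t+\rho)\leq c\rho\sqrt{\log(2d)/N}.
\]
\end{lemma}

\begin{proof}
The argument is adapted from~\cite{Kane14,OST22}. It suffices to bound $\P(t-1<D\leq t)$. Let $a_k$ be the indicator that the first $k$ coordinate sums are all at most $t$, with $a_0=1$, and let $e_k=a_{k-1}-a_k$. Let $V_1',\dots,V_N'$ be an independent copy of the sample. A superscript $(i)$ indicates that $V_i$ has been replaced with $V_i'$. Putting $\zeta_{ik}=\textup{sgn}(V_{ik}-V_{ik}')$, we claim that
\begin{equation}\label{eq:kane}
|a_k-a_k^{(i)}|-|a_{k-1}-a_{k-1}^{(i)}|\ \leq\ \zeta_{ik}\big(e_k-e_k^{(i)}\big).
\end{equation}
If $e_k=e_k^{(i)}$, both sides vanish. Suppose that $e_k=1$ and $e_k^{(i)}=0$. If $a_k^{(i)}=0$, the left side is $-1$. If $a_k^{(i)}=1$, then the replacement has lowered the $k$th sum, so both sides equal 1. The remaining case is symmetric, and this proves~\eqref{eq:kane}.

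Exchanging $V_i$ and $V_i'$ shows that $\E(\zeta_{ik}e_k^{(i)})=-\E(\zeta_{ik}e_k)$. Since $\sum_ke_k\leq1$, summing~\eqref{eq:kane} over $i$ and $k$ gives
\[
\sum_{i=1}^N\E|a_d-a_d^{(i)}|\ \leq\ 2\,\E\max_{k\leq d}\Big|\sum_{i=1}^N\zeta_{ik}\Big|\ \leq\ 2\sqrt{2N\log(2d)},
\]
where the last step is the maximal inequality for sub-Gaussian variables.

On the other hand, symmetry and the Paley-Zygmund inequality give $\P(V_{ik}'-V_{ik}\geq1)\geq\kappa$, where $\kappa=1/(32K^4)$. By Chernoff's bound, outside an event of probability at most $de^{-\kappa N/8}$, every $k$ has at least $\kappa N/2$ indices $i$ with $V_{ik}'-V_{ik}\geq1$. If $t-1<D\leq t$ and $k$ is a maximizing index, then each such $i$ has $a_d=1$ and $a_d^{(i)}=0$. Consequently,
\[
\P(t-1<D\leq t)\ \leq\ \frac4\kappa\sqrt{\frac{2\log(2d)}N}+de^{-\kappa N/8}.
\]
This proves the result when $\log(2d)\leq\kappa N/16$, and otherwise the result is trivial.
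\end{proof}

\section{Gaussian comparison}\label{app:comp}

\begin{lemma}\label{lem:cov}
Suppose that \textup{(i)} holds. Fix $k$ coordinates, and let $W=\frac1n\sum_{i=1}^nY_iY_i^\top-\bar Y\bar Y^\top$ be their whitened sample covariance matrix. On these coordinates, the total variation distance between $\L(S_n^*|X)$ and $\L(G)$ is at most $2\|W-I\|_F$, and
\[
\E\|W-I\|_F\leq ck/\sqrt n.
\]
Moreover, if $k\leq\lceil n^{\epsilon/2}\rceil$, then $\|W-I\|_F\leq4n^{-1/2+\epsilon}$ with probability at least $1-cn^{-\delta/4}$.
\end{lemma}

\begin{proof}
The two laws are images of $N(0,W)$ and $N(0,I)$ under the same linear map, so~\eqref{eq:frob} gives the first claim. The second follows from~\eqref{eq:fourth}, since $\E\|W-I\|_F\leq(\E\|Y_1\|_2^4/n)^{1/2}+r/n$. For the third, we argue as in~\cite{LL24}. By Lemma~\ref{lem:FN} with $q=2+\delta/2$, each entry of $\frac1n\sum_iY_iY_i^\top-I$ and of $\bar Y$ exceeds $n^{-1/2+\epsilon/2}$ in absolute value with probability at most $cn^{-\delta/4-\epsilon}$. A union bound over at most $k^2+k$ entries completes the proof.
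\end{proof}

Rescaling the coordinates of a degenerate Gaussian vector can change its support, and so~\eqref{eq:frob} does not directly control the effect of estimating the variances. The next lemma uses the homogeneity of the maximum instead.

\begin{lemma}\label{lem:radial}
If $G\in\R^k$ is any centered Gaussian vector and $\max_j|a_j-1|\leq\eta\leq1/2$, then
\[
\dTV\Big(\max_{j\leq k}a_jG_j,\ \max_{j\leq k}G_j\Big)\leq5\sqrt k\,\eta.
\]
\end{lemma}

\begin{proof}
Write $G$ as a linear image of $Z\sim N(0,I_k)$, and condition on $Z/\|Z\|_2$. The two maxima become $u'\|Z\|_2$ and $u\|Z\|_2$ for fixed numbers $u'$ and $u$. Whatever the sign of $u$, we have $u'=au$ for some $a\in[1-\eta,1+\eta]$. Since $\|Z\|_2$ is independent of the direction, the conditional distance is at most $\dTV(aZ,Z)\leq2\sqrt k|a^2-1|\leq5\sqrt k\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

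By relabeling and rescaling, we may assume that $1=\sigma_1\geq\cdots\geq\sigma_p$. We may also assume that $n$ is large. Fix constants $\kappa\in(0,1/2)$ and $0<\theta\leq(\gamma/6)\wedge(\epsilon/2)$, and define
\[
k=\lceil n^\kappa\rceil\wedge p,\qquad\tilde M=\max_{j\leq k}\frac{G_j}{\sigma_j^\tau},\qquad s=c_1k^{-\gamma+3\theta},\qquad\pi_n=\P(\tilde M\leq s)1\{k<p\}.
\]
In the two-sided case, $G_j$ is replaced with $|G_j|$. Let $W$ be as in Lemma~\ref{lem:cov} for the first $k$ coordinates. Proposition~\ref{prop:local} below shows that for a suitable constant $c_1$, the bound
\begin{equation}\label{eq:local}
\dTV\big(\L(\M_n),\L(\M_n^*|X)\big)\ \leq\ c\big(kn^{-1/2+\theta}+\|W-I\|_F+\pi_n\big)
\end{equation}
holds with probability at least $1-ckn^{-1-\delta/2}$, and likewise in the two-sided case.

For part (b), take $\kappa=1/(2+2\gamma)$. We have $\P(\tilde M\leq s)\leq\P(|G_1|\leq s)\leq s$, so $\pi_n\lesssim n^{-\kappa\gamma+3\theta/2}$. Also, $k/\sqrt n\lesssim n^{-\kappa\gamma}$. Taking expectations in~\eqref{eq:local} and using Lemma~\ref{lem:cov} gives the claim.

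For part (a), take $\kappa=\epsilon/2$. By Lemma~\ref{lem:cov}, it is enough to show that $\pi_n$ is negligible in the one-sided case, and we may assume that $k<p$. Then $l_n\leq k$, and $l_n/\sqrt k\to0$. Since $s\leq c_1k^{-\gamma/2}$, condition (iii) gives $s\leq\sigma_j^{1-\tau}$ for all $j\leq l_n$. Hence
\[
\pi_n\leq\P\Big(\max_{j\leq l_n}G_j/\sigma_j\leq1\Big).
\]
Let $d=\lfloor l_n/(2\|R(l_n)\|_F)\rfloor$, which grows at least as a positive power of $n$ by (iv). Draw $d$ indices independently and uniformly from $\{1,\dots,l_n\}$. The correlation matrix $R'$ of the selected coordinates satisfies $\E\|R'-I\|_F^2\leq d^2\|R(l_n)\|_F^2/l_n^2\leq1/4$. Fix a selection with $\|R'-I\|_F^2\leq1/4$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $R'$. Under $N(0,I)$, the likelihood ratio of $N(0,R')$ has second moment $\prod_i(1-(\lambda_i-1)^2)^{-1/2}\leq2$. The Cauchy-Schwarz inequality then gives $\pi_n\leq\sqrt2\,\Phi(1)^{d/2}$, where $\Phi$ is the standard Gaussian distribution function. This is negligible.\qed

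\begin{proposition}\label{prop:local}
If \textup{(i)}--\textup{(iii)} hold and $c_1$ is sufficiently large, then~\eqref{eq:local} and its two-sided version hold with probability at least $1-ckn^{-1-\delta/2}$.
\end{proposition}

\begin{proof}
Condition on a hold-out set $X'$ for which the conclusions of Lemma~\ref{lem:mom} hold. The excluded hold-out sets have negligible probability.

\emph{Coordinates beyond $k$.} For $j>k$, put $U_{ij}=\varphi_j(X_{ij})/(\sqrt n\sigma_jj^\theta)$. These variables are independent over $i$, are bounded by 2, and have total variance at most 1. Since $|\E(\varphi_j(X_{1j})|X')|\leq\sigma_j^2/(\sqrt n\hat\sigma_j)$, the mean of $\sum_iU_{ij}$ is at most 2 in absolute value. So Bernstein's inequality gives
\[
\P\Big(\Big|\frac1{\sqrt n}\sum_{i=1}^n\varphi_j(X_{ij})\Big|>3\sigma_jj^{2\theta}\,\Big|\,X'\Big)\leq2e^{-j^\theta/5}.
\]
Similarly, the variables $\varphi_j(X_{ij}-\tilde X_j)^2/(n\sigma_j^2j^{2\theta})$ lie in $[0,4]$, and their means sum to at most 2. The exponential of their sum therefore has a bounded expectation. It follows that $\frac1n\sum_i\varphi_j(X_{ij}-\tilde X_j)^2\leq\sigma_j^2j^{3\theta}$ outside an event of probability at most $ce^{-j^\theta}$. When this inequality holds, the Gaussian tail bound gives
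\[
\P\Big(\Big|\frac1{\sqrt n}\sum_{i=1}^n\xi_i\big(\varphi_j(X_{ij}-\tilde X_j)-\bar\varphi_j\big)\Big|>\sigma_jj^{2\theta}\,\Big|\,X\Big)\leq2e^{-j^\theta/2}.
\]
Any index $j>k$ satisfies $j>n^\kappa$, so all three probability bounds have negligible sums over $j>k$. Also, $3\sigma_jj^{2\theta}/\hat\sigma_j^\tau\leq cj^{-\gamma+3\theta}\leq s$ if $c_1$ is large. Thus, up to negligible probabilities, every coordinate beyond $k$ is at most $s$ in absolute value, in both the statistic and the bootstrap.

\emph{The first $k$ coordinates.} By (i), the event that $|X_{ij}|\leq\sqrt n\sigma_j/4$ for all $i\leq n$ and $j\leq k$ has probability at least $1-ckn^{-1-\delta/2}$. On this event, no truncation occurs in these coordinates, in either the statistic or the bootstrap. The maxima over $j\leq k$ then equal
\[
H=\max_{j\leq k}S_{n,j}/\hat\sigma_j^\tau\qquad\text{and}\qquad H^*=\max_{j\leq k}S_{n,j}^*/\hat\sigma_j^\tau.
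\]
Conditions (i) and (ii) are preserved when coordinates are rescaled by positive constants. So Theorem~\ref{thm:upper} and Lemma~\ref{lem:cov} compare $H$ and $H^*$ with $\max_{j\leq k}G_j/\hat\sigma_j^\tau$. Lemma~\ref{lem:radial}, with $a_j=(\sigma_j/\hat\sigma_j)^\tau$ and $\eta=cn^{-1/2+\theta}$, compares the latter with $\tilde M$. Altogether,
\begin{align*}
\dTV\big(\L(H|X'),\L(\tilde M)\big)&\leq ckn^{-1/2+\theta},\\
\dTV\big(\L(H^*|X),\L(\tilde M)\big)&\leq ckn^{-1/2+\theta}+2\|W-I\|_F.
\end{align*}

\emph{Combining the bounds.} Any random variables $U$ and $V$ satisfy
\[
\dTV(U\vee V,\tilde M)\leq2\dTV(U,\tilde M)+\P(\tilde M\leq s)+\P(V>s).
\]
If $k<p$, apply this to the maxima over $j\leq k$ and $j>k$. If $k=p$, this step is not needed. It follows that $\L(\M_n|X')$ is within $c(kn^{-1/2+\theta}+\pi_n)$ of $\L(\tilde M)$. Because $\L(\tilde M)$ is non-random, averaging over $X'$ gives the same bound for $\L(\M_n)$. It also follows that, with the stated probability, $\L(\M_n^*|X)$ is within the right side of~\eqref{eq:local} of $\L(\tilde M)$. This proves~\eqref{eq:local}. The two-sided case is identical after appending the negatives of the first $k$ coordinates, which preserves (i), (ii), and $W$.
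\end{proof}

\section{Results on median-of-means estimators}\label{app:mom}

\begin{lemma}\label{lem:mom}
Suppose that \textup{(i)} and \textup{(ii)} hold, and fix $\theta\in(0,1/2)$. Then $\max_j\P(\hat\sigma_j<\sigma_j/2)$ is negligible. Moreover, outside an event of negligible probability,
\begin{align*}
\tfrac12j^{-\theta}\leq\hat\sigma_j/\sigma_j\leq2j^\theta\quad&\text{and}\quad|\tilde X_j|\leq j^\theta\sigma_j&&\text{for all }j\leq p,\\
|\hat\sigma_j^2/\sigma_j^2-1|\leq n^{-1/2+\theta}\quad&\text{and}\quad|\tilde X_j|\leq\sigma_j&&\text{for all }j\leq n\wedge p.
\end{align*}
\end{lemma}

\begin{proof}
If each block estimate falls outside a given interval with probability at most $u$, then the median does so with probability at most $2^{b_n}u^{b_n/2}=(4u)^{b_n/2}$. Let $\bar\mu_j$ and $\bar\sigma_j^2$ be the estimates from one block. For $t>0$, Chebyshev's inequality and (i) give
\begin{equation}\label{eq:cheb}
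\P(|\bar\mu_j|>t\sigma_j)+\P(|\bar\sigma_j^2/\sigma_j^2-1|>t)\leq c/(\ell_nt^2).
\end{equation}
In particular, $\P(\hat\sigma_j<\sigma_j/2)\leq(c/\ell_n)^{b_n/2}$, which is negligible.

Next, $\bar\sigma_j^2\geq(X_{ij}-X_{i'j})^2/\ell_n$ for any one of the pairs, so (ii) gives $\P(\bar\sigma_j<t\sigma_j)\leq2Kt\sqrt{\ell_n}$. For $t\leq1/2$, this probability is also at most $c/\ell_n$ by~\eqref{eq:cheb}. Taking the geometric mean bounds it by $c\ell_n^{-1/4}t^{1/2}$. Hence, for a single block, each inequality in the first line of the lemma fails with probability at most $c\ell_n^{-1/4}j^{-\theta/2}$. Each inequality in the second line fails with probability at most $cn^{-\theta}$, since $\ell_n\asymp n/\log(n)$. The total failure probability for the medians is therefore at most
\[
2\sum_{j=1}^\infty\big(c\ell_n^{-1/4}j^{-\theta/2}\big)^{b_n/2}+2n(cn^{-\theta})^{b_n/2},
\]
which is negligible because $b_n\asymp\log(n)$.
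\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:robustlower}}\label{app:lower}

All of the lower bounds follow from one construction. Fix $n$ and $d\geq2$. A \emph{configuration} consists of distinct non-zero vectors $z_1,\dots,z_p\in\R^d$, a set $A\subset\{1,\dots,p\}$, and vectors $v_j\in\R^d$ for $j\in A$. We require that the component of $v_j$ orthogonal to $z_j$ has length greater than $2/5$. Let $M(y)=\max_j\langle z_j,y\rangle$, and let $J(y)$ be the smallest maximizing index. In the two-sided case, these are defined with $|\langle z_j,y\rangle|$, and the $z_j$ must be distinct up to sign.

For $\eta\in(0,1/2]$, let $\mathcal Q_\eta$ be the class of laws of vectors $(\langle z_j',Y\rangle)_{j\leq p}$ such that:
\begin{itemize}
\item $\|z_j'-z_j\|_2\leq\eta\|z_j\|_2$ for all $j$;
\item $Y\in\R^d$ is symmetric, has a real-analytic density, satisfies $\E e^{\langle v,Y\rangle}\leq e^{\|v\|_2^2/2}$ for all $v$, and has $\|\textup{cov}(Y)-I_d\|_{\textup{op}}\leq\eta$;
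\item conditions (i) and (ii) hold with $\delta=0$ and $K=3$.
\end{itemize}
Lastly, a \emph{test function} is a finite sum $w(t,\vartheta)=\sum_{r=1}^{r_0}w_r(t)\cos(r\vartheta)$, with bounded continuous coefficients $w_r$, such that $\sup w-\inf w\leq1$.

\begin{proposition}\label{prop:riesz}
Fix a configuration, a test function $w$, and $\eta\in(0,1/2]$. Let $Z\sim N(0,nI_d)$, and put $\Delta=\langle v_{J(Z)},Z\rangle$ on the event $\{J(Z)\in A\}$. Then
\begin{equation}\label{eq:riesz}
\risk(M_n,\mathcal Q_\eta)\ \geq\ \E\big(w(M(Z),\Delta)1\{J(Z)\in A\}\big).
\end{equation}
In the two-sided case, the same bound holds with $\max_j|S_{n,j}|$ in place of $M_n$.
\end{proposition}

\begin{proof}
For $k\in\mathbb Z^A$, write $z(k)=\sum_{j\in A}k_jz_j$ and $v(k)=\sum_{j\in A}k_jv_j$. Consider the property that, for all $k\in\mathbb Z^A$ and $l\leq p$,
\begin{equation}\label{eq:generic}
z(k)\in\R z_l\quad\Longrightarrow\quad k_j=0\ \text{ for all }j\in A\setminus\{l\}.
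\end{equation}
This holds for Lebesgue almost every $(z_j)_{j\in A}$, because each of the countably many violations confines some $z_j$ to a line when the other vectors are fixed. Also, the maximizer for $Z$ is almost surely unique, so the right side of~\eqref{eq:riesz} is continuous in $z_1,\dots,z_p$. Hence, it suffices to prove the bound when~\eqref{eq:generic} holds, using only laws with $z_j'=z_j$. Note that~\eqref{eq:generic} implies $z(k)\neq0$ for $k\neq0$.

\emph{Step 1: The laws.} For an integer $H\geq r_0$, let $\mathsf F_H(\vartheta)=\sum_{|r|\leq H}\alpha_re^{\ii r\vartheta}$ be the Fej\'er kernel, where $\alpha_r=1-|r|/(H+1)$. It is even and non-negative. For $\lambda>0$, let $Y$ have the density
\[
q_\lambda(y)=\frac{\phi_d(y)}{C_\lambda}\prod_{j\in A}\mathsf F_H\big(\langle\lambda z_j+v_j,y\rangle\big)=\frac{\phi_d(y)}{C_\lambda}\sum_k\alpha(k)e^{\ii\langle\omega(k),y\rangle}.
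\]
Here $k$ ranges over $\{-H,\dots,H\}^A$, and we put $\alpha(k)=\prod_j\alpha_{k_j}$ and $\omega(k)=\lambda z(k)+v(k)$. This density is even and real-analytic. In what follows, $\lambda\to\infty$ while all other parameters remain fixed.

The normalizing constant is $C_\lambda=\sum_k\alpha(k)e^{-\|\omega(k)\|_2^2/2}$, which tends to 1. For any $u\in\R^d$,
\[
\E e^{\langle u,Y\rangle}=\frac{e^{\|u\|_2^2/2}}{C_\lambda}\sum_k\alpha(k)e^{-\|\omega(k)\|_2^2/2}\cos\langle\omega(k),u\rangle\ \leq\ e^{\|u\|_2^2/2}.
\]
By the Riemann-Lebesgue lemma, each moment of $Y$ tends to the corresponding moment of $N(0,I_d)$. This gives the covariance bound and (i) for large $\lambda$.

To check (ii), let $\Pi_l$ be the projection onto the orthogonal complement of $z_l$. Integrating $q_\lambda$ over this subspace shows that the density of $\langle z_l,Y\rangle/\|z_l\|_2$ is at most
\[
\frac{\phi(0)}{C_\lambda}\sum_k\alpha(k)e^{-\|\Pi_l\omega(k)\|_2^2/2}.
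\]
By~\eqref{eq:generic}, every term with $k_j\neq0$ for some $j\neq l$ tends to 0. The other terms contribute at most $\phi(0)\sum_{r\in\mathbb Z}e^{-(2r/5)^2/2}\leq\phi(0)+5/2<3$. Since the variance of this variable tends to 1, condition (ii) follows. Thus, for all large $\lambda$, the law of $(\langle z_j,Y\rangle)_{j\leq p}$ belongs to $\mathcal Q_\eta$.

\emph{Step 2: The maximum oscillates at frequency $\lambda$.} Let $T=Y_1+\cdots+Y_n$, where the $Y_i$ are i.i.d.~with density $q_\lambda$, and let $\nu_\lambda=\L(M(T))$. Since $M(T)=\sqrt nM_n$, estimating $\L(M_n)$ is equivalent to estimating $\nu_\lambda$.

Fix $l\leq p$, $1\leq r\leq r_0$, and a bounded measurable function $f$. Expanding the $n$ densities writes $\E(f(T)e^{\ii r\lambda\langle z_l,T\rangle})$ as a finite sum indexed by $(k^{(1)},\dots,k^{(n)})$. Apart from the factor $C_\lambda^{-n}$, each term is the Fourier transform of a fixed integrable function on $\R^{dn}$, evaluated at $\lambda(z(k^{(i)})+rz_l)_{i\leq n}$. So the term tends to 0 unless $z(k^{(i)})=-rz_l$ for every $i$. By~\eqref{eq:generic}, this happens only if $l\in A$ and each $k^{(i)}$ equals $-r$ at the index $l$ and 0 elsewhere. Therefore, the expectation tends to 0 if $l\notin A$, and
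\[
\E\big(f(T)e^{\ii r\lambda\langle z_l,T\rangle}\big)\ \longrightarrow\ \alpha_r^n\,\E\big(f(Z)e^{-\ii r\langle v_l,Z\rangle}\big)\qquad\text{if }l\in A.
\]
Choose $f(y)=w_r(M(y))1\{J(y)=l\}$, take real parts, and sum over $l$ and $r$. This gives
\begin{equation}\label{eq:osc}
\int w(t,\lambda t)\,\nu_\lambda(dt)\ \longrightarrow\ E_H:=\sum_{r=1}^{r_0}\alpha_r^n\,\E\big(w_r(M(Z))\cos(r\Delta)1\{J(Z)\in A\}\big).
\end{equation}
Because the cosine is even, \eqref{eq:osc} also holds in the two-sided case.

\emph{Step 3: No estimator reproduces the oscillation.} Fix $N$ and an estimator, and let $\hat\nu_y$ be its value when $(Y_1,\dots,Y_N)=y$. Let $\mathcal D(y)$ be the finite symmetric set of numbers
\[
\frac1r\sum_{i=1}^N\langle z(k^{(i)}),y_i\rangle,\qquad1\leq r\leq r_0,\quad k^{(1)},\dots,k^{(N)}\in\{-H,\dots,H\}^A.
\]
Since $w$ has mean zero in $\vartheta$, we have $\inf w\leq0\leq\sup w$. So the function $t\mapsto w(t,\lambda t)1\{t\notin\mathcal D(y)\}$ takes values in an interval of length 1. As $\nu_\lambda$ has no atoms,
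\begin{equation}\label{eq:test}
\dTV(\hat\nu_y,\nu_\lambda)\ \geq\ \int w(t,\lambda t)\,\nu_\lambda(dt)-\int_{\mathcal D(y)^c}w(t,\lambda t)\,\hat\nu_y(dt).
\end{equation}
Integrate the last term against the density of $(Y_1,\dots,Y_N)$, and average over $\lambda\in[\Lambda,2\Lambda]$. By Fubini's theorem and $C_\lambda\to1$, the result differs by $o(1)$ from
\[
\int\phi_{dN}(y)\int_{\mathcal D(y)^c}\bigg[\frac1\Lambda\int_\Lambda^{2\Lambda}w(t,\lambda t)\prod_{i=1}^N\prod_{j\in A}\mathsf F_H\big(\langle\lambda z_j+v_j,y_i\rangle\big)\,d\lambda\bigg]\hat\nu_y(dt)\,dy.
\]
The innermost integrand is uniformly bounded. As a function of $\lambda$, it is a finite combination of complex exponentials with frequencies $\sum_i\langle z(k^{(i)}),y_i\rangle\pm rt$, and none of these vanishes when $t\notin\mathcal D(y)$. Hence the bracket tends to 0 as $\Lambda\to\infty$, and so does the whole integral, by dominated convergence.

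Combining this with~\eqref{eq:osc} and~\eqref{eq:test} gives $\limsup_{\lambda\to\infty}\E\,\dTV(\hat\nu,\nu_\lambda)\geq E_H$. Finally, $\alpha_r\to1$ as $H\to\infty$, so $E_H$ tends to the right side of~\eqref{eq:riesz}.
\end{proof}

In this proof, $\textup{cov}(Y)\to I_d$ as $\lambda\to\infty$. By~\eqref{eq:frob}, the law of $\max_jG_j$ therefore converges in total variation to a fixed law, which may be used as a constant estimator in Step 3. This justifies the remark on Gaussian approximation after Theorem~\ref{thm:lower}.

Below, we will use the test functions
\begin{equation}\label{eq:bump}
w^{(r_0)}(t,\vartheta)=\frac{\mathsf F_{r_0}(\vartheta)-1}{r_0+1}.
\end{equation}
They are admissible because $0\leq\mathsf F_{r_0}\leq r_0+1$, and they take the value $r_0/(r_0+1)$ at $\vartheta=0$.\\

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.} Let $z_1,\dots,z_p$ be the vertices of a regular polygon inscribed in the unit circle. Let $A=\{1,\dots,p\}$, and let $v_j$ be the rotation of $z_j$ by a right angle. The class $\mathcal Q_{1/2}$ is contained in the restricted class of the theorem. Here $\Delta=\|Z\|_2\sin\Theta$, where $\Theta$ is uniform on $[-\pi/p,\pi/p]$ and independent of $\|Z\|_2$. Thus $\E\Delta^2\leq2\pi^2n/(3p^2)$.

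If $p/\sqrt n\to\infty$, then $\Delta\to0$ in probability. Proposition~\ref{prop:riesz} with~\eqref{eq:bump} shows that the limit inferior of the risk is at least $r_0/(r_0+1)$ for every $r_0$, so the risk tends to 1. Next, if $p\geq3\sqrt n$, then the choice $w=\frac12\cos\vartheta$ bounds the risk below by $\frac12(1-\frac12\E\Delta^2)\geq1/4$.

It remains to consider $6\leq p\leq3\sqrt n$. Put $a=\tan(\pi/p)$, and choose $w(t,\vartheta)=\frac12\sin(at)\cos\vartheta$. By rotational symmetry, the right side of~\eqref{eq:riesz} equals
\[
\frac p2\int_0^\infty\phi(x)\sin(\sqrt nax)\int_{-ax}^{ax}\phi(y)\cos(\sqrt ny)\,dy\,dx.
\]
Integration by parts shows that the inner integral differs from $2\phi(ax)\sin(\sqrt nax)/\sqrt n$ by at most $\phi(0)a^2x^2/\sqrt n$. Also,
\[
\int_0^\infty\phi(x)\phi(ax)\sin^2(\sqrt nax)\,dx=\frac{\phi(0)}4\cos(\pi/p)\big(1-e^{-2n\sin^2(\pi/p)}\big).
\]
Since $p\geq6$, we have $\sin(\pi/p)\geq3/p$, $\cos(\pi/p)\geq\sqrt3/2$, and $a^2\leq1/3$. The risk is therefore at least
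\[
\frac{\phi(0)\,p}{4\sqrt n}\Big(\frac{\sqrt3}2(1-e^{-2})-\frac13\Big)\ \geq\ \frac p{25\sqrt n},
\]
as needed.\qed\\

\noindent\textbf{Proof of Theorem~\ref{thm:robustlower}.} Every law in $\mathcal Q_\eta$ satisfies (i) for the given $\delta$ when $K$ is large, because of the sub-Gaussian bound. It also satisfies $\frac13\|z_j\|_2\leq\sigma_j\leq\frac32\|z_j\|_2$. So (iii) holds for large $K$ whenever $\|z_j\|_2\asymp j^{-\beta}$, with constants depending only on $\beta$.

Furthermore, $\P(|X_{ij}|>\sqrt n\sigma_j/2)\leq2e^{-n/16}$ for these laws. Since $p\leq n^3$ for large $n$ in all three parts, Lemma~\ref{lem:mom} and a union bound show that the probability of any truncation is negligible, uniformly over $\mathcal Q_\eta$. As $\tau=0$, Proposition~\ref{prop:riesz} therefore applies to $\M_n$ and $\overline\M_n$, up to a negligible term.

\emph{Part (a).} Let $d=2$, $k=p/2$, and $\varepsilon=k^{-\beta}$. We may assume that $\varepsilon\leq1/8$. Put $z_j=(j^{-\beta},0)$ for $j\leq k$, and let $A=\{k+1,\dots,2k\}$. Let $(x_j)_{j\in A}$ be $k$ equally spaced points running from $-2$ to $2$, and define
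\[
z_j=\varepsilon\big(x_j,\ 1-\varepsilon x_j^2/2\big),\qquad v_j=(1,-\varepsilon x_j),\qquad j\in A.
\]
For $j\in A$, we have $\frac34\varepsilon\leq\|z_j\|_2\leq\sqrt5\varepsilon$, so $\|z_j\|_2\asymp j^{-\beta}$. The component of $v_j$ orthogonal to $z_j$ has length $\varepsilon(1+\varepsilon x_j^2/2)/\|z_j\|_2\geq1/\sqrt5>2/5$. Hence this is a two-sided configuration.

Writing $x=Z_1/(\varepsilon Z_2)$, we have
\[
\max_{j\leq k}|\langle z_j,Z\rangle|=\varepsilon|Z_2||x|\qquad\text{and}\qquad|\langle z_j,Z\rangle|=\varepsilon|Z_2|\,\Big|1+\frac{\varepsilon x^2}2-\frac{\varepsilon(x-x_j)^2}2\Big|\quad\text{for }j\in A.
\]
If $J(Z)\in A$, then $|x|\leq1+2\varepsilon|x|+2\varepsilon$, which forces $|x|\leq2$. In that case, the expression inside the last absolute value is non-negative for every $j\in A$. So $x_{J(Z)}$ is a grid point nearest to $x$, and
\[
|\Delta|=\varepsilon|Z_2||x-x_{J(Z)}|\leq4\varepsilon\|Z\|_2/k.
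\]
Conversely, if $|x|\leq1/2$, then that expression is at least $3/4$ at the nearest grid point, and so $J(Z)\in A$.

The event $\{J(Z)\in A\}$ depends only on the direction of $Z$, and is therefore independent of $\|Z\|_2$. Choosing $w=\frac12\cos\vartheta$ and using $k^{2+2\beta}\geq32n$, we find that the right side of~\eqref{eq:riesz} is at least
\[
\frac12\Big(1-\frac{16\varepsilon^2n}{k^2}\Big)\P(J(Z)\in A)\ \geq\ \frac14\P(|x|\leq1/2)\ =\ \frac{\arctan(\varepsilon/2)}{2\pi}\ \gtrsim\ n^{-\frac\beta{2+2\beta}}.
\]

\emph{Part (b).} Let $d=2$, and put $z_j=(j^{-\beta},0)$ for $j\leq n$. Let $A=\{n+1,\dots,2n\}$ index the vertices of a centered regular $n$-gon of radius $(2n)^{-\beta}$, and let $v_j$ be a unit vector orthogonal to $z_j$. Again $\|z_j\|_2\asymp j^{-\beta}$. We have $J(Z)\in A$ whenever $Z_1<0$, so this event has probability at least $1/2$. On this event, $|\Delta|\leq\pi\|Z\|_2/n$, which tends to 0 in probability. Using~\eqref{eq:bump} and then letting $r_0\to\infty$ gives the claim.

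\emph{Part (c).} Let $d=2n$, and decompose $\R^d$ into $n$ orthogonal planes. Inscribe a regular $n^2$-gon in the unit circle of each plane, and let $A$ index all $n^3$ vertices. Let $v_j$ be a unit vector orthogonal to $z_j$ in the same plane. Then $|\Delta|\leq\pi\|Z\|_2/n^2$, and so $\E\Delta^2\leq2\pi^2/n^2$. For the test function~\eqref{eq:bump}, the right side of~\eqref{eq:riesz} therefore tends to $r_0/(r_0+1)$.

To arrange (iv), lengthen one vertex in each plane by a common amount. By continuity, this amount can be taken so small that the right side of~\eqref{eq:riesz} changes by at most $1/n$. If $\eta$ is then taken sufficiently small, these $n$ coordinates have the largest variances under every law in $\mathcal Q_\eta$, and their correlation matrix is arbitrarily close to $I_n$. Since $l_n\leq n$, we obtain $\|R(l_n)\|_F^2\leq2l_n$, which implies (iv). Letting $n\to\infty$ and then $r_0\to\infty$ completes the proof.\qed

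\section{Background results}\label{app:background}

\begin{lemma}[Berry-Esseen bound in total variation]\label{lem:BCG}
Let $\zeta_1,\dots,\zeta_g$ be i.i.d.~scalar random variables with mean $0$, variance $1$, third absolute moment at most $K^3$, and a density bounded by $K$. Then there is a constant $c$ depending only on $K$ such that
\[
\dTV\big(\L(\zeta_1+\cdots+\zeta_g),N(0,g)\big)\leq c/\sqrt g.
\]
\end{lemma}

\noindent This is a case of~\cite[Theorem 1.1]{BCG14}. The constant there depends only on an upper bound for the relative entropy of $\L(\zeta_1)$ with respect to $N(0,1)$, which is at most $\log(K\sqrt{2\pi e})$ here.

\begin{lemma}[Fuk-Nagaev inequality~\cite{Nagaev79}]\label{lem:FN}
For each $q\geq2$, there is a constant $c_q>0$ such that any independent centered random variables $\zeta_1,\dots,\zeta_m$ and any $x>0$ satisfy
\[
\P\Big(\Big|\sum_{i=1}^m\zeta_i\Big|\geq x\Big)\leq\frac{c_q}{x^q}\sum_{i=1}^m\E|\zeta_i|^q+2\exp\bigg(-\frac{x^2}{c_q\sum_{i=1}^m\E\zeta_i^2}\bigg).
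\]
\end{lemma}

\end{document}
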